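# A critical Hölder exponent for exact interpolation by neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Llanas and Sainz associated with every partition of an interval two networks with the same inner weights: an exact interpolant (ei-net) and an explicit approximate interpolant (ai-net). We study their convergence, for the logistic activation function, when the only assumption on the partitions is that the mesh size tends to zero. If the steepness $A$ is fixed, ai-nets converge precisely under the Dini condition. For ei-nets there is instead a critical exponent $\gamma_*(A)\in(0,1)$. They converge with the optimal order on every Hölder class above it, and they are unbounded for some function of every Hölder class below it. In the symmetric case, $\gamma_*(A)\sim 2\mathrm e^{-A}/\ln A$ as $A\to\infty$. We also find the critical smoothness when $A$ grows like the logarithm of the number of neurons.

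*Keywords:* Neural networks; Exact interpolation; Arbitrary partitions; Divergence

## 1. Introduction

Let $a=x_0<x_1<\dots<x_n=b$ be a partition of $[a,b]$. Put $h_j=x_{j+1}-x_j$ for $j<n$, $h_n=h_{n-1}$ and $h=\max_j h_j$. Fix constants $\alpha>0>\beta$ and a *steepness* $A>0$, and consider the neurons

$$\phi_j(x)=s\Big(\alpha A-W\,\frac{x-x_j}{h_j}\Big)\quad(j=0,\dots,n),\qquad s(t)=\frac1{1+\mathrm e^{-t}},\quad W=(\alpha-\beta)A .$$

Given a function $f$, let $d_j=f(x_j)-f(x_{j+1})$ for $j<n$, and $d_n=f(b)$. Llanas and Sainz [8] introduced

- the *ai-net* $N_af=\sum_j d_j\phi_j$,
- the *ei-net* $N_ef=\sum_j c_j\phi_j$, whose outer weights are determined by $N_ef(x_i)=f(x_i)$ for $i=0,\dots,n$.

The ei-net exists on every partition if

$$\delta\equiv 1-s(\alpha A)+s(\beta A)<\tfrac12. \tag{1}$$

This is an equivalent form of the condition in [8, Corollary 1]. For $\alpha=1$, $\beta=-1$ it reads $A>\ln 3$.

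Several kinds of approximation results are available.

- In [8], the difference $N_ef-N_af$ is bounded for large $A$, and ai-nets are shown to converge on uniform partitions when $A=p\ln n$, $p>0$. Jackson-type estimates for approximate interpolation networks are given in [5], and an extension to metric spaces in [4].
- Networks that interpolate and are also near-best approximants exist [3]. This does not tell us how the particular networks above behave.
- If the activation function is constant outside a bounded interval, each neuron can be made to vary on a single subinterval. This gives interpolation operators that converge for all continuous functions [6,10]. Versions for irregular grids are listed in [11].

A logistic neuron varies on the whole line, and on a nonuniform partition the tails of neurons of very different widths interact. For kernels of different widths, the solvability of the interpolation problem is studied in [1]. Solvability does not imply convergence: cubic spline interpolants exist on every partition, yet they can diverge for a continuous function [9]. Condition (1) involves neither $n$ nor the position of the nodes, so it suggests the following problem, which we have not found in the literature.

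**Problem I.** *Fix $A$ satisfying (1). How smooth must $f$ be for $N_ef$, or $N_af$, to converge uniformly to $f$ on every sequence of partitions with $h\to0$?*

For fixed $A$ the last neuron causes an end effect, since $N_a1(b)=s(\alpha A)\neq1$. We remove it by assuming $f(b)=0$, which amounts to using $f(b)$ as an output bias. We write $\|\cdot\|$ for the maximum norm on $[a,b]$, and $C_0^\gamma$ for the Banach space of functions with $f(b)=0$ and

$$[f]_\gamma=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^{\gamma}}<\infty .$$

For ai-nets the answer is the Dini condition (Theorem 1), so every Hölder exponent is enough. Our main result (Theorems 2 and 3) is that exact interpolation destroys this property, however large the fixed steepness is. There is a number $\gamma_*(A)\in(0,1)$ such that

- if $\gamma_*(A)<\gamma\le1$, then $\|f-N_ef\|\le Ch^\gamma[f]_\gamma$ on every partition,
- if $0<\gamma<\gamma_*(A)$, then $\|N_ef\|\to\infty$ for some $f\in C_0^\gamma$ and some partitions with $h\to0$,
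- $\gamma_*(A)\sim(\mathrm e^{-\alpha A}+\mathrm e^{\beta A})/\ln A$ as $A\to\infty$.

**Problem II.** *What smoothness do ei-nets need on arbitrary partitions when $A=p\ln n$, as in [8]?*

For $\alpha=1$, $\beta=-1$ and the moduli of continuity $(\ln(\mathrm e/t))^{-r}$, the critical value of $r$ is the maximum of $m(1-mp)$ over the integers $m\ge0$ (Theorem 4).

Section 2 collects estimates that hold on every partition, and Section 3 deals with ai-nets. Section 4 establishes the dichotomy for ei-nets. Section 5 shows that the critical exponent is positive and finds its asymptotic value. Section 6 solves Problem II, and Section 7 contains the conclusions.

## 2. Estimates on arbitrary partitions

In Sections 2–5, $C$ denotes a constant that may depend on $A,\alpha,\beta$ and on the fixed parameters of the statement, but never on the partition or on $f$. The nets commute with translations and dilations of the variable.

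Define the *cells* $I_j=[x_j,x_j+h_j]$, $j=0,\dots,n$, and the quantities

$$\varepsilon_-=\mathrm e^{-\alpha A},\qquad \varepsilon_+=\mathrm e^{\beta A},\qquad \varepsilon=\varepsilon_-+\varepsilon_+\ge\delta,\qquad \theta=\frac{\delta}{1-\delta}.$$

Let $\mu_j$ be the probability measure with density $-\phi_j'$. Then $\phi_j(x)=\mu_j([x,\infty))$ and $\mu_j(I_j)=1-\delta$.

Let $E$ be an interval of length $t\le\infty$ that does not overlap $I_j$ and lies at distance $y$ from it. From $s'(v)=s(|v|)^2\mathrm e^{-|v|}$ we get

$$(1-\delta)^2\le\frac{\mu_j(E)}{\varepsilon_\pm\,\mathrm e^{-Wy/h_j}\,(1-\mathrm e^{-Wt/h_j})}\le1, \tag{2}$$

with $\varepsilon_-$ if $E$ is to the left of $I_j$, and $\varepsilon_+$ if it is to the right.

Let $\ell_j$ be the continuous function that is $1$ to the left of $I_j$, linear on $I_j$ and $0$ to the right. On $[a,b]$, $\sum_jd_j\ell_j$ is the broken line that interpolates $f$. The function $g_j=\phi_j-\ell_j$ satisfies

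$$|g_j(x)|+h_j|g_j'(x)|\le C\mathrm e^{-W|x-x_j|/h_j}, \tag{3}$$

with one-sided derivatives at the ends of $I_j$.

Finally, put $E_i=I_i$ for $i<n$, $E_n=[b,\infty)$, and $P_{ji}=\mu_j(E_i)$. Then

$$P_{ji}=g_j(x_i)-g_j(x_{i+1})\quad(i<n,\ j\neq i),\qquad P_{jn}=g_j(b)\quad(j<n). \tag{4}$$

The sums in the next lemma are discrete analogues of the Marcinkiewicz integral [12, Chapter I].

**Lemma 1.** *(a) For $\kappa>0$, $t>0$ and $x\in\mathbb R$,*

$$\sum_{j:\ t/2<h_j\le t}\mathrm e^{-\kappa|x-x_j|/h_j}\le C_\kappa\equiv\frac{2}{1-\mathrm e^{-\kappa/2}}.$$

*Hence $\sum_j\omega(h_j)\mathrm e^{-\kappa|x-x_j|/h_j}\le C_\kappa\sum_{k\ge0}\omega(2^{-k}h)$ for every nondecreasing $\omega\ge0$.*

*(b) If $0<\gamma<1$, then*

$$\sum_jh_j^\gamma|g_j(x)|\le Ch^\gamma,\qquad \sum_jh_j^\gamma|g_j(x)-g_j(y)|\le C|x-y|^\gamma .$$

*(c) If $0<\gamma<1$, then $\sum_jh_j^\gamma P_{ji}\le Ch_i^\gamma$ for $i<n$, and $\sum_jh_j^\gamma P_{jn}\le Ch^\gamma$.*

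**Proof.** The nodes that occur in (a) are more than $t/2$ apart, so the sum is at most $2\sum_{l\ge0}\mathrm e^{-\kappa l/2}$. The first inequality of (b) follows from (a) and (3). For the same reason, the cells with $2^{k-1}<h_j\le2^k$ contribute at most $C2^{k\gamma}\min(1,2^{-k}|x-y|)$ to the second sum, and we add over $k\in\mathbb Z$. Part (c) follows from (b), (4) and $P_{ii}\le1$. □

Whenever ei-nets are concerned we assume (1), that is, $\theta<1$. As in [8], we subtract consecutive interpolation conditions. For the row vectors $c$ and $d$ this gives $cP=d$. We have

$$P=(1-\delta)(\mathrm{Id}+Q),\qquad Q_{ji}=\frac{\mu_j(E_i\setminus I_j)}{1-\delta}\ge0,\qquad \sum_iQ_{ji}\le\theta .$$

Therefore $G=P^{-1}$ exists, and

$$|G_{ji}|\le\frac1{1-\delta}\sum_{m\ge0}(Q^m)_{ji},\qquad \sum_i|G_{ji}|\le\frac1{1-2\delta}. \tag{5}$$

We identify a column vector $u$ with the step function equal to $u_i$ on $E_i$ and to $0$ on $(-\infty,a)$. Thus $(Pu)_j=\int u\,d\mu_j$.

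For $k<n$ and $x\in I_k$, define column vectors by $z^x_j=\mu_j([x_k,x])$ and $u^x=Gz^x$. Since $c=dG$,

$$f(x_k)-N_ef(x)=\sum_jc_jz_j^x=\sum_jd_ju^x_j. \tag{6}$$

As $0\le z^x_j\le P_{jk}$, it follows from (5) that

$$|f(x_k)-N_ef(x)|\le2\sum_{m\ge0}\sum_j|d_j|(Q^m)_{jk}. \tag{7}$$

The next lemma is in the spirit of the decay estimates for inverse matrices used in spline theory [2,7].

**Lemma 2.** *There is $\lambda>0$, independent of the partition, such that $|u_j^x|\le C\mathrm e^{-\lambda|x_j-x_k|/h}$ for $x\in I_k$, $k<n$.*

**Proof.** Take $h=1$. The number

$$\Phi(\lambda)=\int_{\mathbb R\setminus I_j}\mathrm e^{\lambda(1+|y-x_j|/h_j)}\,d\mu_j(y)$$

does not depend on $j$ or on the partition, and it tends to $\delta$ as $\lambda\to0$. Fix $\lambda>0$ with $\Phi(\lambda)<1-\delta$. For $y\in E_i$ we have $|x_i-x_j|\le1+|y-x_j|/h_j$, so

$$\sum_iQ_{ji}\,\mathrm e^{\lambda|x_i-x_j|}\le\frac{\Phi(\lambda)}{1-\delta}<1 .$$

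Hence $Q$ is a contraction, with this constant, for the norm $\max_j|u_j|\mathrm e^{\lambda|x_j-x_k|}$. The vector $z^x$ has norm at most $1$, because $z^x_k\le1$ and $z_j^x\le Q_{jk}$ for $j\ne k$. Now apply (5). □

## 3. Convergence of ai-nets

Let $\omega$ be a modulus of continuity, that is, a continuous, nondecreasing, subadditive function with $\omega(0)=0$. Let $H_0^\omega$ be the set of functions with $f(b)=0$ and $|f(x)-f(y)|\le\omega(|x-y|)$.

**Theorem 1.** *Fix any $A>0$. If $\int_0^1\omega(t)\,dt/t<\infty$, then on every partition*

$$\|f-N_af\|\le C\int_0^h\frac{\omega(t)}t\,dt\qquad(f\in H_0^\omega).$$

*If the integral diverges, then $\|N_af\|\to\infty$ for some $f\in H_0^\omega$ and some sequence of partitions with $h\to0$.*

**Proof.** By monotonicity and subadditivity, $\sum_{k\ge0}\omega(2^{-k}h)$ is comparable to $\int_0^h\omega(t)\,dt/t$. The broken line $\sum d_j\ell_j$ is within $\omega(h)$ of $f$, and it differs from $N_af$ by $\sum d_jg_j$. So the estimate follows from (3) and Lemma 1(a).

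For the converse take $[a,b]=[0,1]$ and $f(x)=\omega(\operatorname{dist}(x,Z))$, where $Z=\{0\}\cup\{2^{-k}:k\ge0\}$. Use as nodes the multiples of $h=2^{-l}$ and the points $2\cdot2^{-k}$ and $3\cdot2^{-k}$ for $l+2\le k\le K$. Put $\tau(y)=s(-\alpha A-Wy)$. Since $\sum d_j=f(0)=0$,

$$N_af(0)=-\sum_jd_j\,\tau(x_j/h_j)\ge(\tau(2)-\tau(3))\sum_{k=l+2}^K\omega(2^{-k})-\omega(h)\sum_{\nu\ge1}\tau(\nu).$$

For each $l$, we choose $K$ so that the right-hand side exceeds $l$. □

## 4. The critical exponent of ei-nets

A partition of an interval of integer length $L\ge3$ will be called *standard* if $h=h_n=1$. For $0<\gamma\le1$ we consider two properties.

- $(J_\gamma)$: We have $\|f-N_ef\|\le Ch^\gamma[f]_\gamma$ for all partitions and all $f\in C_0^\gamma$.
- $(S_\gamma)$: There are $L$, $\eta>0$ and $C$ such that $\sum_jh_j^\gamma|G_{ji}|\le Ch_i^\eta$ for all standard partitions of length $L$ and all $i$.

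By scaling, $(J_\gamma)$ does not depend on the interval. We shall see that $(S_\gamma)$ implies $(J_\gamma)$, and that absence of divergence for one exponent implies $(S_\gamma)$ for all larger ones.

**Lemma 3.** *There is $\eta_0\in(0,\frac12)$ such that, for every $L$, standard partitions of length $L$ satisfy $\sum_jh_j^{1-\eta_0}|G_{ji}|\le Ch_i^{\eta_0}$ for all $i$.*

**Proof.** The entries of $Q^m$ are at most $\theta^m$. Moreover $Q\le2P$, and Lemma 1(c) can be iterated because $h_n=h$. So, for a constant $B$ independent of $L$,

$$\sum_jh_j(Q^m)_{ji}\le(L+1)\theta^m,\qquad \sum_jh_j^{1/2}(Q^m)_{ji}\le B^mh_i^{1/2}.$$

Hölder's inequality gives

$$\sum_jh_j^{1-\eta_0}(Q^m)_{ji}\le(L+1)\big(\theta^{1-2\eta_0}B^{2\eta_0}\big)^m\,h_i^{\eta_0}.$$

Choose $\eta_0$ with $\theta^{1-2\eta_0}B^{2\eta_0}<1$ and use (5). □

**Lemma 4.** *$(S_\gamma)$ implies $(J_\gamma)$.*

**Proof.** Take any partition and $x\in I_k$, $k<n$. Normalize so that $h=1$ and $x_k=0$, and write $u=u^x$. By (6) and $d_n=0$, it is enough to bound $\sum_{j<n}h_j^\gamma|u_j|$.

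For $\nu\in\mathbb Z$ let $\Lambda_\nu=\{j<n:\nu\le x_j<\nu+1\}$. If this set is not empty, its cells fill an interval $[y,y']$ of length less than $2$. Keep these cells, and add the nodes $y+2,\dots,y+L$ and the midpoint of $[y',y+2]$. We obtain a standard partition of $[y,y+L]$ with $L+1$ new indices. Denote its matrices and lengths by $P'$, $G'$ and $h_j'$. The measures $\mu_j$, $j\in\Lambda_\nu$, are unchanged.

Let $v_j=u_j$ on $\Lambda_\nu$ and $v_j=0$ at the new indices, and put $\xi=P'v$. By Lemma 2, all the entries of $\xi$ satisfy $|\xi_j|\le C\mathrm e^{-\lambda|\nu|}$. For $j\in\Lambda_\nu$ we also have

$$\xi_j=z_j^x-\int_{\mathbb R\setminus[y,y']}u\,d\mu_j .$$

Here $|u|\le C$ and $\mu_j(\mathbb R\setminus[y,y'])=|g_j(y)|+|g_j(y')|$. So (3) and (4) give

$$|\xi_j|\le C\sum_{t\in\{x_k,x_{k+1},y,y'\}}\mathrm e^{-W|t-x_j|/h_j}\qquad(j\in\Lambda_\nu).$$

On $\Lambda_\nu$ we take the geometric mean of the two bounds and apply Lemma 1(a) with $\kappa=W/2$ and $\omega(t)=t^\eta$. At the new indices we use the first bound. The result is $\sum_j(h_j')^\eta|\xi_j|\le C\mathrm e^{-\lambda|\nu|/2}$. Since $v=G'\xi$, property $(S_\gamma)$ yields

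$$\sum_{j\in\Lambda_\nu}h_j^\gamma|u_j|\le C\mathrm e^{-\lambda|\nu|/2}.$$

It remains to add over $\nu$. □

To go in the opposite direction we must exclude that large outer weights cancel and produce a small network. For this we use the complex poles of $s$.

**Lemma 5.** *For every $\tau>0$ there is $C_\tau$ such that, for every partition, every $N=\sum c_j\phi_j$ and every $i<n$,*

$$|c_i|\le\tau\sum_j|c_j|P_{ji}+C_\tau\max_{x\in I_i}|N(x)-N(x_i)| .$$

**Proof.** Suppose not. After normalization there is a sequence of partitions and networks with $I_i=[0,1]$, $c_i=1$, $\sum_j|c_j|P_{ji}\le1/\tau$ and $\max_{[0,1]}|N-N(0)|\to0$.

For real $t\ne0$ and $y$,

$$|s'(t+\mathrm iy)|\le\frac1{4\sinh^2(t/2)}=\coth^2(t/2)\,s'(t).$$

Let $j\ne i$. On $[0,1]$ the argument of $s$ in $\phi_j$ stays outside $(\beta A,\alpha A)$, and $|\phi_j'|$ is monotone with integral $P_{ji}$. Hence

$$|\phi_j'(x+\mathrm iy)|\le C|\phi_j'(x)|\le\frac{CP_{ji}}{\min(x,1-x)}\qquad(0<x<1).$$

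So the functions $\sum_{j\ne i}c_j\phi_j'$ are holomorphic and locally uniformly bounded in the strip $0<x<1$. By Montel's theorem, a subsequence converges locally uniformly to a holomorphic function $H$.

Because $N-N(0)\to0$, the integral of $H+\phi_i'$ over every compact subinterval of $(0,1)$ is zero. Thus $H=-\phi_i'$. This is impossible, since $\phi_i'$ has a pole at $(\alpha A+\mathrm i\pi)/W$, which lies in the strip. □

**Lemma 6.** *Let $0<\gamma<\gamma'\le1$. Suppose that $\|N_ef\|$ is bounded for each $f\in C_0^\gamma$ along each sequence of partitions of $[a,b]$ with $h\to0$. Then $(S_{\gamma'})$ holds.*

**Proof.** By the uniform boundedness principle, $\|N_ef\|\le C[f]_\gamma$ for all partitions with $h$ small enough. After a dilation, this holds for all standard partitions of some length $L$. We work with these partitions.

Let $d$ be any vector with $|d_j|\le h_j^\gamma$, and put $F=\sum d_j\ell_j$ and $R=\sum d_jg_j$. The data vector of $F$ is $d$. The network $F+R$ is reproduced by $N_e$, so

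$$N_eF-F=R-N_e(R-R(b))-R(b)N_e1 .$$

By Lemma 1(b), $\|R\|+[R]_\gamma\le C$. By (5), $\|N_e1\|\le1/(1-2\delta)$. Hence $\|N_eF-F\|\le C$. Applying (6) to $F$ and choosing the signs of the $d_j$, we obtain

$$\sum_jh_j^\gamma|u_j^x|\le C\qquad(x\in I_i,\ i<n).$$

On the other hand, Lemmas 3 and 1(c) give

$$\sum_jh_j|u^x_j|\le C\sum_lh_l^{\eta_0}P_{li}\le Ch_i^{\eta_0}.$$

Write $\gamma'=(1-t)\gamma+t$ and $\eta=t\eta_0$. By Hölder's inequality,

$$\sum_jh_j^{\gamma'}|u_j^x|\le Ch_i^\eta\qquad(x\in I_i,\ i<n). \tag{8}$$

Now let $|d_j|\le h_j^{\gamma'}$, $c=dG$ and $M=\max_{i<n}|c_i|h_i^{-\eta}$. The equation $\sum_jc_jP_{jn}=d_n$, the bound $P_{nn}\ge\frac12$ and Lemma 1(c) give $|c_n|\le C(1+M)$. Using Lemma 1(c) again, $\sum_j|c_j|P_{ji}\le C(1+M)h_i^\eta$ for $i<n$. Lemma 5, together with (6) and (8), now yields

$$M\le\tau C(1+M)+C_\tau C .$$

Taking $\tau=1/(2C)$, we find that $M$ and $|c_n|$ are bounded. Thus $|\sum_jd_jG_{ji}|\le Ch_i^\eta$ for all $i$, and a last choice of signs proves $(S_{\gamma'})$. □

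**Theorem 2.** *Let $A$ satisfy (1). There is $\gamma_*(A)\in[0,1)$ with the following properties.*

*(a) If $\gamma_*(A)<\gamma\le1$, then $(S_\gamma)$ holds, and $\|f-N_ef\|\le Ch^\gamma[f]_\gamma$ for every partition and every $f\in C_0^\gamma$.*

*(b) If $0<\gamma<\gamma_*(A)$, there are $f\in C_0^\gamma$ and a sequence of partitions of $[a,b]$ such that $h\to0$ and $\|N_ef\|\to\infty$.*

**Proof.** Let $\gamma_*$ be the infimum of the exponents for which $(J_\gamma)$ holds. By Lemmas 3 and 4, $\gamma_*\le1-\eta_0$.

If $\gamma>\gamma_*$, then $(J_{\gamma_0})$ holds for some $\gamma_0<\gamma$. Lemma 6 gives $(S_\gamma)$, and Lemma 4 gives $(J_\gamma)$.

If (b) failed for some $\gamma<\gamma_*$, the hypothesis of Lemma 6 would hold, since an unbounded sequence of norms has a subsequence that tends to infinity. Then $(J_{\gamma'})$ would hold for $\gamma<\gamma'<\gamma_*$, a contradiction. □

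**Note.** The order in (a) is optimal on each partition. Indeed, $f(x)=\min_j|x-x_j|^\gamma$ has $[f]_\gamma\le1$, $N_ef=0$ and $\|f\|=(h/2)^\gamma$.

## 5. The size of the critical exponent

We begin with a quantitative version of Lemma 1(c).

**Lemma 7.** *Let $W\ge20$, $q=(W-1)/\ln W$, $0<\gamma\le\frac12$ and $w_j=(h_j/h)^\gamma$. For a suitable absolute constant $C_0$, define*

$$\rho=\frac{\varepsilon W^\gamma}{1-\delta}\Big(\frac1{\gamma\ln q}+4+\frac{C_0}{\gamma W}\Big).$$

*Then $\sum_jw_j(Q^m)_{jk}\le(m+1)\rho^m$ for all partitions and all $m,k$. In particular, $(J_\gamma)$ holds if $\rho<1$.*

**Proof.** We first show that

$$\sum_jw_jQ_{ji}\le\rho w_i\quad(i<n),\qquad\sum_jw_jQ_{jn}\le\rho. \tag{9}$$

Choose the unit of length so that $h_i=1$ if $i<n$, and $h=1$ if $i=n$. For $j\neq i$ let $y_j=\operatorname{dist}(I_j,E_i)$. By (2),

$$h_j^\gamma\mu_j(E_i)\le\varepsilon_\pm\,\mathrm e^{-Wy_j/h_j}\,\Psi(h_j),\qquad\Psi(t)=t^\gamma\min(1,W/t).$$

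Consider the cells on one side of $E_i$, and call a cell *long* if $h_j\ge qy_j$. If a long cell $I_{j'}$ lies beyond $I_j$, then $h_{j'}\ge qy_{j'}\ge qh_j$. So the lengths of the long cells grow at least geometrically. As $q\ge4$,

$$\sum_{\text{long}}\Psi(h_j)\le W^\gamma\Big(\frac1{1-q^{-\gamma}}+\frac1{1-q^{\gamma-1}}\Big)\le W^\gamma\Big(\frac1{\gamma\ln q}+3\Big).$$

For the other cells, $\mathrm e^{-Wy_j/h_j}\le W^{-1}\mathrm e^{-y_j/h_j}$. Also $y_j\ge|x-x_j|-h_j$, where $x$ is the endpoint of $E_i$ on this side. Lemma 1(a) with $\kappa=1$ bounds their contribution by an absolute multiple of $W^{-1}\sum_{l\in\mathbb Z}\Psi(2^lW)$, hence by $C_0W^{\gamma-1}/\gamma$. Adding the two sides, and the term $(1-\delta)Q_{nn}\le\varepsilon$ when $i=n$, we get (9).

In terms of row vectors, (9) gives $wQ\le\rho w+\rho e_n$, where $e_n$ is the last unit vector. By induction,

$$wQ^m\le\rho^mw+\sum_{l=1}^m\rho^l\,e_nQ^{m-l}.$$

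The entries of $Q^{m-l}$ are at most $\theta^{m-l}\le\rho^{m-l}$, and the stated bound follows. The last assertion follows from (7). □

The dominant term of $\rho$ comes from geometric sequences of cells accumulating at both ends of a larger cell. The gaps of a Cantor set have this structure around every cell at once, and they give a matching lower bound.

**Lemma 8.** *Suppose that $0<\gamma\le\frac12$ and that $(S_\gamma)$ holds. Let $q\ge\max(4,W)$ and $\zeta=1/(\mathrm e^{Wq}-1)$. Then*

$$\varepsilon\left(\frac{(1-\delta)^2\mathrm e^{-W/(q-2)}(1-\mathrm e^{-Wq})\,q^{-2\gamma}-2\zeta}{1-q^{-\gamma}}-4(1+\zeta)q^\gamma\right)\le1. \tag{10}$$

**Proof.** Let $\mathcal C_0=[0,1]$. We obtain $\mathcal C_{k+1}$ by removing from each component of $\mathcal C_k$ its central open interval of length $(1-2/q)q^{-k}$. The removed intervals are the *gaps of level $k$*, and the components of $\mathcal C_k$ have length $q^{-k}$. The gaps cover $[0,1]$ up to a null set. We use the notation $I_j$, $h_j$, $\mu_j$ for gaps too, and denote the gap of level $0$ by $o$.

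*Step 1. Passage to the limit.* Consider the standard partition of $[0,L]$ whose nodes are the integers and the endpoints of the gaps of level less than $K$. Let $u^K$ be the column of $G$ that belongs to $o$. Its entries are bounded by (5).

For $j\ne o$ we have $u_j^K=-(Qu^K)_j$, so $|u^K|$ attains its maximum at $o$. This maximum is at least $1$, because $\int u^Kd\mu_o=1$.

Choose a subsequence $K\to\infty$ that converges on every gap and on $[1,\infty)$. By dominated convergence, Fatou's lemma and $(S_\gamma)$, the limit $u$ satisfies

$$|u|\le|u_o|,\qquad\int u\,d\mu_j=0\ \text{ for every gap }j\ne o,\qquad 0<U\equiv\sum_{\text{gaps}}h_j^\gamma|u_j|<\infty . \tag{11}$$

It vanishes on $(-\infty,0)$.

*Step 2. Interactions between gaps.* Let $i$ be a gap of level $l$, and let $k\ge l+2$. On each side of $I_i$, exactly one component of $\mathcal C_k$ touches it. If $j$ is the central gap of such a component, we call $i$ the *parent* of $j$ and write $i=\pi(j)$. Every component of $\mathcal C_k$ touches a gap of level $k-1$ at one end, so a gap has at most one parent. The distance from $I_j$ to its parent is $h_j/(q-2)$. By (2),

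$$\sum_{j:\ \pi(j)=i}\Big(\frac{h_j}{h_i}\Big)^\gamma\mu_j(I_i)\ge X\equiv\varepsilon(1-\delta)^2\mathrm e^{-W/(q-2)}(1-\mathrm e^{-Wq})\frac{q^{-2\gamma}}{1-q^{-\gamma}} .$$

Two gaps of the same level are separated by a gap at least $q$ times as long. Number the gaps of level $k$ on one side of $I_i$ by $\nu=0,1,\dots$, starting with the nearest. The gap $j$ with number $\nu$ is then at distance at least $\nu qh_j$ from $I_i$. If $k\ge l+2$, the gap with $\nu=0$ has parent $i$.

Hence, by (2), the sum of $(h_j/h_i)^\gamma\mu_j(I_i)$ over the gaps $j\ne i$ that do not have parent $i$ is at most

$$\varepsilon\zeta\sum_{k\ge l+2}q^{(l-k)\gamma}+\varepsilon(1+\zeta)\sum_{k\le l+1}q^{(l-k)\gamma}\min(1,Wq^{k-l})\le Y\equiv\frac{\varepsilon\zeta}{1-q^{-\gamma}}+4\varepsilon(1+\zeta)q^\gamma .$$

In the last inequality we used $W\le q$ and $q^{1-\gamma}\ge2$.

The rightmost gap of each level has no parent. So the same counting gives

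$$\sum_{j\text{ with a parent}}\Big(\frac{h_j}{h_o}\Big)^\gamma\mu_j([1,\infty))\le Z\equiv\frac{\varepsilon\zeta}{1-q^{-\gamma}} .$$

*Step 3. Summation.* If $j$ has a parent, (11) implies

$$|u_j|\ge\mu_j(I_{\pi(j)})\,|u_{\pi(j)}|-\sum_{i\ne j,\pi(j)}\mu_j(I_i)\,|u_i|-\mu_j([1,\infty))\,|u_o| ,$$

where $i$ runs over gaps. Multiply by $h_j^\gamma$ and add over all such $j$. The subtracted sums are finite, and Step 2 gives $U\ge(X-Y-Z)U$. Since $0<U<\infty$, we have $X-Y-Z\le1$, which is (10). □

**Theorem 3.** *For every $A$ satisfying (1), $\gamma_*(A)>0$. Moreover, for fixed $\alpha$ and $\beta$,*

$$\lim_{A\to\infty}\frac{\gamma_*(A)\ln A}{\mathrm e^{-\alpha A}+\mathrm e^{\beta A}}=1 .$$

**Proof.** Fix $A$, and take $q\ge\max(4,W)$ so large that $(1-\delta)^2\mathrm e^{-W/(q-2)}(1-\mathrm e^{-Wq})>2\zeta$. The left-hand side of (10) then tends to $+\infty$ as $\gamma\to0$. So $(S_\gamma)$ fails for small $\gamma$, and Theorem 2(a) gives $\gamma_*(A)>0$.

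Now fix $t>0$, put $\gamma=t\varepsilon/\ln A$ and let $A\to\infty$. In Lemma 8 take $q=W\ln W$. For this $q$, and also for the $q$ of Lemma 7, we have $\gamma\ln q\sim t\varepsilon\to0$. It follows that both $\rho$ and the left-hand side of (10) tend to $1/t$.

If $t>1$, Lemma 7 gives $\gamma_*(A)\le\gamma$ for large $A$. If $t<1$, then $(S_\gamma)$ fails for large $A$, and so $\gamma_*(A)\ge\gamma$. □

## 6. Logarithmic steepness

In this section $[a,b]=[0,1]$, $\alpha=1$, $\beta=-1$ and $A=p\ln n$ with $p>0$. Thus $W=2p\ln n$ and $\varepsilon=2n^{-p}$. We take $n$ large, and constants do not depend on $n$. We no longer assume $f(1)=0$.

For $r>0$, let $D^r$ be the Banach space with norm

$$|f(1)|+\sup_{x\neq y}|f(x)-f(y)|\,\big(\ln(\mathrm e/|x-y|)\big)^{r}.$$

**Theorem 4.** *Let $r_*(p)=\max\{m(1-mp):m=0,1,2,\dots\}$.*

*(a) If $r>r_*(p)$, then $\|f-N_ef\|\to0$ for every $f\in D^r$ and every sequence of partitions with $h\to0$.*

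*(b) If $0<r<r_*(p)$, then $\|N_ef\|\to\infty$ for some $f\in D^r$ and some sequence of partitions with $h\to0$.*

**Proof.** (a) We use (7). The term $m=0$ tends to zero with $h$. The terms with $j=n$ add up to at most $2|f(1)|\theta/(1-\theta)$, which also tends to zero.

Let $m\ge1$ and $K\ge2$. In Lemma 7 take $\gamma=1/K$, so that $\rho\le C\varepsilon WK$. If $\ln(\mathrm e/h_j)<K$, then $w_j\ge1/\mathrm e$. We also have $\sum_j(Q^m)_{jk}\le(n+1)\theta^m$. Therefore

$$\sum_{j:\ \ln(\mathrm e/h_j)<K}(Q^m)_{jk}\le\chi^m\min(K^m,n),\qquad\chi=Cn^{-p}\ln n,$$

with $C$ independent of $m$ and $K$.

Choose $r'\in(r_*(p),r)$. Then $\min(K^m,n)\le K^{r'}n^{\max(0,1-r'/m)}$. Grouping the cells according to $K/2\le\ln(\mathrm e/h_j)<K$, with $K=2,4,8,\dots$, we obtain

$$\sum_{j<n}|d_j|(Q^m)_{jk}\le C\,\|f\|_{D^r}\,\chi^m\,n^{\max(0,1-r'/m)} .$$

For each fixed $m$ this tends to zero, because $r'>m(1-mp)$. The sum over $m>1/p$ is at most $C\|f\|_{D^r}\,n\sum_{m>1/p}\chi^m$, which tends to zero as well.

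(b) Fix $m\ge1$ with $r<m(1-mp)$. Let $K$ be a large integer, $n=4K^m$ and $q=n^{(m+1)p+2}$.

Consider the rooted tree in which each vertex of depth less than $m$ has $K$ children, numbered $1,\dots,K$, and each vertex of depth $m$ has a single child. Assign

- level $0$ to the root,
- level $lK-\nu+1$ to a vertex of depth $l\in\{1,\dots,m\}$ and number $\nu$,
- level $mK+1$ to the vertices of depth $m+1$.

List the vertices in depth-first order, each one before its descendants. There are at most $3K^m$ of them. Complete the list to $n$ items by appending items of level $0$. Give the corresponding consecutive cells the lengths $hq^{-\text{level}}$, with $h$ chosen to make the total length $1$. Then $1/n\le h\le4/n$.

Let $x$ be the midpoint of the root cell $I_0$, and put $u=u^x$ and $t=s(-A)/(1-\delta)=1/(n^p-1)$. The vector $u$ is bounded, and $z_0^x=(1-\delta)/2$ gives $u_0=\frac12+O(t)$.

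For a vertex $j$ other than the root, let $j^-$ be its parent. Let $j^+$ be its next sibling or, at depth $m+1$, the next sibling of its parent. Suppose that $j^+$ exists. The cells $j^-$ and $j^+$ lie on opposite sides of $I_j$ and have length at least $qh_j$. All the cells between them, except $I_j$, have length at most $h_j/q$.

Consequently, up to $O(Wn/q+\mathrm e^{-Wq})=O(t^{m+1})$, the mass of $\mu_j$ outside $I_j$ consists of $s(-A)$ on each of $I_{j^-}$ and $I_{j^+}$. Also $z^x_j\le\mathrm e^{-Wq/2}$. The equation $Pu=z^x$ becomes

$$u_j=-t\,(u_{j^-}+u_{j^+})+O(t^{m+1}). \tag{12}$$

If $j$ has depth at most $m$ and number at most $K-m-1$, we apply (12) to $j$ and to its next $m$ siblings. This gives

$$u_j=-\frac t{1+t}\,u_{j^-}+O(t^{m+1}).$$

Now let $j$ have depth $m$, and suppose that all the numbers on its path from the root are at most $K-m-2$. Then $|u_j|$ and $|u_{j^+}|$ both equal $\frac12t^m+O(t^{m+1})$. The child of $j$ is the cell $j+1$, and (12) gives $u_{j+1}=O(t^{m+1})$. Hence, for large $K$,

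$$\sum_{j=1}^n|u_j-u_{j-1}|\ge\tfrac13(K-m-2)^m\,t^m\ge C^{-1}n^{1-mp}.$$

Let $f$ be the broken line with $f(0)=0$ and $f(x_j)=\operatorname{sign}(u_j-u_{j-1})$ for $j\ge1$. Summation by parts in (6) gives $|N_ef(x)|\ge C^{-1}n^{1-mp}$. If $h_{\min}$ is the length of the shortest cell, then $|f(y)-f(y')|\le2\min(1,|y-y'|/h_{\min})$. So

$$\|f\|_{D^r}\le C\big(\ln(\mathrm e/h_{\min})\big)^r\le C(n^{1/m}\ln n)^r .$$

The norm of $N_e:D^r\to C[0,1]$ is therefore at least $C^{-1}n^{1-mp-r/m}(\ln n)^{-r}$, which tends to infinity. The uniform boundedness principle gives (b) along a subsequence. □

**Corollary 1.** *With $A=p\ln n$, the ei-nets converge uniformly for every continuous function and every sequence of partitions with $h\to0$ if and only if $p\ge1$.*

**Proof.** If $p<1$, then $r_*(p)\ge1-p>0$ and Theorem 4(b) applies. If $p\ge1$, then $n\theta$ is bounded. Writing $\omega(f,h)$ for the modulus of continuity of $f$, we get from (7)

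$$\|f-N_ef\|\le3\,\omega(f,h)+\frac{2\theta}{1-\theta}\big(n\,\omega(f,h)+|f(1)|\big)\to0 .\qquad\square$$

## 7. Conclusions

On arbitrary partitions and at fixed steepness, the explicit ai-net converges on a wider range of smoothness classes than the exact interpolant that it was designed to replace. The former needs only the Dini condition, while the latter needs a positive Hölder exponent.

Above that exponent, the existence condition of [8] already guarantees the optimal order of convergence, with no restriction on the mesh ratio and no growth of $A$. The exponent is exponentially small in $A$, but it never vanishes.

We have not determined the value of $\gamma_*(A)$ at a given finite $A$, nor the behavior in the borderline cases $\gamma=\gamma_*(A)$ and $r=r_*(p)>0$.
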